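# Exact Domain Bounds and Completeness for the Axioms of Bayesian and Belief-function Propagation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this paper, we determine exactly how large the domains must be on which the axioms for local computation are assumed. We also show that the axioms, assumed on domains of that size, account for the identities that combination and marginalization satisfy in probability and in the theory of belief functions.

Shenoy and Shafer [1988] showed that four axioms justify propagation on a hypertree. The propagation handles only small sets of variables. Its justification, however, starts from the joint valuation on all the variables, which is the object the method is designed to avoid. Suppose a calculus is specified only on sets of at most $m$ variables and satisfies the axioms there. We call $m$ its *capacity*. With no joint valuation to appeal to, it is not clear that two hypertree covers will give the same marginal.

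Say that a computation has *width* $k$ if its largest domain has $k+1$ variables. We take the distributivity axiom in its now customary form, which follows from the original form when vacuous valuations exist. We prove three things.

1. The axioms force computations of widths $k,l\ge1$ to agree, for every factorization, if and only if the capacity is at least $k+l$ (Theorem 3.3).
2. Further laws of bounded size can lower this requirement, but only to a point. For two computations of width $k$, the least capacity that any such set of laws can achieve is exactly $\max(k+1,\lfloor 3k/2\rfloor)$ (Theorem 4.1).
3. Together with the renaming of variables that have been summed out, the axioms derive every identity that holds for positive potentials on all finite frames. With one more axiom, expressing normalization, the same is true for belief functions that give every configuration positive plausibility. An identity whose sides have widths $k$ and $l$ can be derived at capacity $k+l$, and in general not below it (Theorems 5.2 and 6.1).

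Thus for $k\ge2$ it takes $k+1$ variables at a time to compute, and $2k$ to show from the axioms that the cover does not matter. The calculi in which the cover does matter are constructed formally. They are not probabilities or belief functions, which have unlimited capacity.

Section 2 contains the graph theory behind the first result, and section 3 applies it to the axioms. Section 4 treats additional laws. We turn to probabilities in section 5 and to belief functions in section 6.

## 2. Some Results from Graph Theory

**Triangulations.** Graphs are finite and simple. We write $G[C]$ for the subgraph induced on $C$, and $\omega(G)$ for the size of a largest clique. We write $N(C)$ for the set of vertices outside $C$ with a neighbor in $C$; this always refers to the graph $G$. A graph is *chordal* if it has no induced cycle of length greater than three. A *triangulation* of $G$ is a chordal graph on the same vertices that contains $G$. Choosing a hypertree cover amounts to choosing a triangulation.

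We use the following standard facts (see Golumbic [1980]).

**(C1)** Chordality is preserved by taking induced subgraphs, contracting edges, adding a vertex adjacent to all others, replacing a vertex by a clique of copies of it, and gluing two chordal graphs along a clique. Contracting an edge of a chordal graph does not increase $\omega$. Hence a chordal graph $H$ has no complete minor on more than $\omega(H)$ vertices.

**(C2)** A chordal graph that is not complete has two non-adjacent *simplicial* vertices, i.e., vertices whose neighbors form a clique.

**(C3)** In a chordal graph, suppose $C$ is connected, $S$ is a clique disjoint from $C$, and each vertex of $S$ has a neighbor in $C$. Then some vertex of $C$ is adjacent to all of $S$.

**(C4)** Suppose the nodes of a tree carry sets, and the nodes containing any given element form a subtree. Making each set a clique gives a chordal graph, and each of its cliques lies in one of the sets.

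The next proposition is essentially due to Bouchitté and Todinca [2001].

*Proposition 2.1.* Suppose $G$ is connected, $H$ is an inclusion-minimal triangulation of $G$, and $\Omega$ is a maximal clique of $H$. Let $C$ range over the components of $G-\Omega$.

(i) $H$ is the union of the clique $\Omega$ and the graphs $H[C\cup N(C)]$.

(ii) $N(C)\ne\Omega$ for every $C$.

(iii) Any two vertices of $\Omega$ are adjacent in $G$ or lie together in some $N(C)$.

(iv) $G-C$ is connected for every $C$.

*Proof.* The union in (i) is chordal and lies between $G$ and $H$, so it equals $H$. Statement (ii) follows from (C3). If (iii) failed for two vertices, deleting the edge between them from the union in (i) would give a smaller triangulation.

For (iv), choose $y\in\Omega-N(C)$. By (iii), $y$ is joined to every other vertex of $\Omega$ by an edge or through a component other than $C$. Every other component has a neighbor in $\Omega$. ∎

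**Linked Triangulations.** We say that two triangulations of $G$ are *$m$-linked* if they are the ends of a sequence of triangulations of $G$, all with $\omega\le m$, in which of any two consecutive terms one contains the other.

*Theorem 2.2.* Let $k,l\ge1$. If $H_1$ and $H_2$ are triangulations of $G$ with $\omega(H_1)\le k+1$ and $\omega(H_2)\le l+1$, then they are $(k+l)$-linked.

*Proof.* We write "linked" for "$(k+l)$-linked." We may delete the edges of $H_1$ and $H_2$ between different components of $G$ and treat the components separately. So assume that $G$ is connected, with vertex set $V$. We may also assume that $H_2$ is minimal.

A *block* is either $V$ or a component of $G-\Omega$, for some maximal clique $\Omega$ of $H_2$. For a block $C$, put $S=N(C)$. Then $|S|\le l$ by Proposition 2.1(ii). Let $G_C$ be $G[C\cup S]$ with $S$ made a clique.

For $U\subseteq C\cup S$, let $J(C,U)$ be $H_1[C\cup S]$ with each vertex of $U$ joined to all the other vertices. If $|U|\le l-1$, this graph is chordal and has $\omega\le k+l$. We call it *standard* if, in addition, $U\subseteq S$ and $|S-U|\le1$. A standard graph is a triangulation of $G_C$.

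*Step 1. All standard graphs of a block are linked.* For $C=V$ there is only one, namely $H_1$. Otherwise $V-C$ is connected, by Proposition 2.1(iv). Contract it in $H_1$ to a single vertex $*$. The result is chordal and has $\omega\le k+1$.

For $x\in S$, form $\Gamma_x$ by renaming $*$ as $x$ and adding the vertices of $S-\{x\}$, joined to everything. Then $\omega(\Gamma_x)\le k+l$, and $\Gamma_x$ contains $J(C,S-\{x\})$. Replacing $*$ by a clique $S$ of copies gives a triangulation of $G_C$ contained in every $\Gamma_x$. So the graphs $J(C,S-\{x\})$ are linked to one another. If $J(C,S)$ is standard, it contains them.

*Step 2. The standard graphs of a block $C$ are linked to $H_2[C\cup S]$.* The case $C=V$ is the theorem. We use induction on $|C|$.

First we choose a maximal clique $\Omega$ of $H_2$ with $S\subsetneq\Omega\subseteq C\cup S$, and a component $D$ of $G-\Omega$ with $N(D)\supseteq S$.

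- If $C=V$, any $\Omega$ and $D$ will do. If there is no component, then $G$ is complete by Proposition 2.1(iii), and there is nothing to prove.
- Otherwise $C$ is a component of $G-\Omega'$ for a maximal clique $\Omega'$. By (C3), some vertex of $C$ forms a clique of $H_2$ with $S$. Extend this clique to $\Omega$. Any vertex of $\Omega'-S$ lies outside $\Omega$ and is adjacent in $H_2$ to all of $S$. By Proposition 2.1(i), its component will serve as $D$.

Among all components $D$ of $G-\Omega$ with $N(D)\supseteq S$, take one with $N(D)$ maximal. Choose $a\in\Omega-N(D)$ and $c\in N(D)$. We now find a vertex $b\in\Omega$ and a path $R$ in $G$ from $a$ to $b$.

- If $a$ and $c$ are adjacent in $G$, let $b=c$ and let $R$ be that edge.
- Otherwise some component $D'$ has $a,c\in N(D')$. By maximality, there is a vertex $b\in N(D)-N(D')$. Let $R$ run from $a$ through $D'$ to $c$, and then through $D$ to $b$.

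Put $U=\Omega-\{a,b\}$, so that $|U|\le l-1$. Let $C_1,\dots,C_p$ be the components of $G-\Omega$ that lie in $C$, and put $S_i=N(C_i)$. They are smaller blocks. Call $C_i$ *heavy* if $a,b\in S_i$, and *light* otherwise. Let $Y$ be the union of $\Omega$ and the heavy components. Neither $D$ nor $D'$ is adjacent to both $a$ and $b$, so the interior of $R$ is disjoint from $Y-U$.

We pass through four triangulations of $G_C$.

(a) Let $M_0=J(C,U)$. Since $a\notin S$, it contains the standard graph $J(C,S\cap U)$.

(b) For light $C_i$, the set $S_i$ is a clique of $M_0$. Let $M_1\subseteq M_0$ be the union of $M_0[Y]$ and the graphs $M_0[C_i\cup S_i]$ for light $C_i$.

(c) In the subgraph of $H_1$ induced on $(Y-U)\cup R$, contract $R-\{b\}$ into $a$. This gives a chordal graph on $Y-U$ with $\omega\le k+1$, in which $a$ and $b$ are adjacent. Add the vertices of $U$, joined to everything, and use the result in place of $M_0[Y]$. We obtain $M_2\supseteq M_1$, with $\omega(M_2)\le k+l$. Now $\Omega$ is a clique.

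(d) Let $M_3\subseteq M_2$ be the union of the clique $\Omega$ and the graphs $M_2[C_i\cup S_i]$ for all $i$.

For light $C_i$, the piece $M_2[C_i\cup S_i]$ is the standard graph $J(C_i,S_i\cap U)$. For heavy $C_i$, every edge of this piece that is not in $H_1$ meets $U\cup\{a\}$, so the piece is contained in the standard graph $J(C_i,S_i-\{b\})$. By induction, each piece is linked to $H_2[C_i\cup S_i]$.

The pieces are glued to $\Omega$ along cliques, so we can make these replacements one at a time. By Proposition 2.1(i), the result is $H_2[C\cup S]$. ∎

*Proposition 2.3.* If $\max(k,l)+1\le m<k+l$, then the complete bipartite graph $K_{k,l}$ has triangulations with $\omega=k+1$ and $\omega=l+1$ that are not $m$-linked.

*Proof.* In any triangulation at least one of the two sides is a clique, for otherwise there is an induced cycle of length four. If $\omega\le m$, they are not both cliques. So nested triangulations with $\omega\le m$ have the same side as a clique. Completing one side or the other gives the two triangulations. ∎

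Nested chordal graphs are connected by single-edge changes through chordal graphs between them [Rose, Tarjan and Lueker 1976]. So $k+l$ is also the exact worst-case clique size that a search must tolerate in order to move between two triangulations one edge at a time. A related question about rotations of variable trees, for a different measure of width, is studied by de Colnet and Szeider [2026].

## 3. Local Computation with Bounded Capacity

### 3.1. The Framework

**Valuation Systems.** Fix an infinite supply of variables. A *system of capacity $m$* has a set of valuations for each domain of at most $m$ variables. A valuation $F$ on $g$ has a marginal $F^{\downarrow z}$ on each $z\subseteq g$. Valuations $F$ on $g$ and $F'$ on $g'$ have a combination $F\otimes F'$ on $g\cup g'$, provided that $|g\cup g'|\le m$. The following axioms hold whenever all the domains involved have at most $m$ variables.

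**Axiom A0** (*Identity*): $F^{\downarrow g}=F$.

**Axiom A1** (*Consonance*): $(F^{\downarrow y})^{\downarrow z}=F^{\downarrow z}$ for $z\subseteq y\subseteq g$.

**Axiom A2** (*Commutativity and associativity*): $F\otimes F'=F'\otimes F$ and $F\otimes(F'\otimes F'')=(F\otimes F')\otimes F''$.

**Axiom A3** (*Distributivity*): $(F\otimes F')^{\downarrow z}=F\otimes F'^{\,\downarrow z\cap g'}$ for $g\subseteq z\subseteq g\cup g'$.

Shenoy and Shafer state A3 for $z=g$; the form above is the one used by Pouly and Kohlas [2011]. Suppose there is a vacuous valuation $1_z$ on $z$, neutral for all valuations whose domains contain $z$. Then the form above follows, at the same capacity, by applying the original form to $F\otimes1_z$. Potentials and belief functions have such valuations.

**Problems and Schemes.** A *problem* consists of a finite non-empty family of symbols $A_e$ $(e\in E)$ with finite domains $h_e$, and a target $q\subseteq\bigcup h_e$. Its *graph* $G$ has the variables as vertices and is obtained by making $q$ and each $h_e$ a clique.

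An *expression* is built from symbols by combination and marginalization. Each of its subexpressions has a domain, and its *width* is one less than the size of the largest of these. A *scheme* for a problem is an expression with domain $q$ such that

(i) each $A_e$ occurs exactly once, and

(ii) a variable is removed from a subexpression only if it is not in $q$ and belongs to no symbol outside that subexpression.

Inward propagation on a hypertree cover, with vacuous valuations omitted, is a scheme.

Making every domain in a scheme $s$ a clique gives a graph $G(s)$. By (C4), it is a triangulation of $G$, and $\omega(G(s))$ is the width of $s$ plus one. We say that $s$ *fits* a triangulation $H$ if $G(s)\subseteq H$.

**Laws and Derivations.** A *law* is an equation between two schemes for the same problem. Its *size* is the number of symbols. The axioms are laws of size at most three.

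To *apply* a law is to replace a subexpression that is an instance of one side by the corresponding instance of the other. This turns a scheme into a scheme, because the two sides remove the same variables, each only after all the arguments containing it have been combined.

A *derivation at capacity $m$* is a sequence of applications in which no domain has more than $m$ variables. Expressions modulo derivability themselves form a system of capacity $m$ [Birkhoff 1935]. So two expressions agree in every system of capacity $m$ that satisfies given laws if and only if there is a derivation between them from those laws and the axioms.

### 3.2. The Capacity Required by the Axioms

*Proposition 3.1.* Suppose $H$ is a triangulation of the graph of a problem, and $\omega(H)\le m$. Then some scheme fits $H$, and any two schemes that fit $H$ are derivably equal at capacity $m$.

*Proof.* We use induction on the number of variables outside $q$. If there are none, A0 and A2 suffice.

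Otherwise (C2) gives a simplicial vertex $x\notin q$. Let $\Omega$ be the clique consisting of $x$ and its neighbors in $H$. Let $B$ be the combination of the symbols that contain $x$, and let $F$ be $B$ with $x$ removed. Regarding $F$ as one symbol gives a smaller problem, with triangulation $H-x$. This proves existence.

Now suppose $s$ fits $H$, and let $u^{\downarrow z}$ be the subexpression in which $x$ is removed. The subexpressions whose domains contain $x$ form a connected upper part of $u$, and their domains lie in $\Omega$. Move all the marginalizations in this part to the top, using A1 and A3. Condition (ii) permits this, and all the new domains lie in $\Omega$.

By A2, we obtain $(B\otimes B')^{\downarrow z}$, where $B'$ does not involve $x$ and may be absent. By A1 and A3, this equals $(F\otimes B')^{\downarrow z}$. So $s$ is derivably equal to a scheme for the smaller problem that fits $H-x$, and induction applies. ∎

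*Proposition 3.2.* Two schemes $s$ and $t$ for the same problem are derivably equal from A0–A3 at capacity $m$ if and only if $G(s)$ and $G(t)$ are $m$-linked.

*Proof.* A scheme that fits a triangulation also fits any larger one. So Proposition 3.1 converts a linking sequence into a derivation.

Conversely, in each axiom, one side has a domain that contains all the domains displayed on both sides. So the graphs of two consecutive schemes in a derivation are nested. ∎

*Theorem 3.3.* Let $k,l\ge1$ and $m\ge\max(k,l)+1$. The following are equivalent.

(i) In every system of capacity $m$, any two schemes for the same problem, of widths at most $k$ and at most $l$, have the same value.

(ii) $m\ge k+l$.

*Proof.* If $m\ge k+l$, apply Theorem 2.2 and Proposition 3.2.

If $m<k+l$, take one symbol for each edge of $K_{k,l}$, and let $q$ be a single vertex. Choose schemes that fit the two triangulations of Proposition 2.3. Their graphs are not $m$-linked, so the schemes are not derivably equal. ∎

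## 4. Adding Further Laws

We could repair the failure on $K_{k,l}$ by adopting that one equation as a new axiom. In this section, we determine how much can be gained by such repairs. Let $\mathcal L(m,K)$ be the set of all laws of size at most $K$ whose domains have at most $m$ variables. Up to the names of variables and trivial marginalizations, this set is finite.

*Theorem 4.1.* Let $k\ge1$ and $m\ge k+1$. The following are equivalent.

(i) There is a $K$ such that, in every system of capacity $m$ satisfying $\mathcal L(m,K)$, any two schemes of width at most $k$ for the same problem have the same value.

(ii) $m\ge\lfloor3k/2\rfloor$.

When (ii) holds, we may take $K=(k+3)^{k+3}$.

### 4.1. Sufficiency

Assume (ii), put $d=k+3$ and $K=d^{k+3}$, and work in a system satisfying $\mathcal L(m,K)$.

**Bags.** Add an index $0$ with $h_0=q$, and put $E^+=E\cup\{0\}$. The *bag* of a partition $\pi$ of $E^+$ is the set of variables that occur in at least two of its parts. We allow empty parts, and we write $b(\pi)$ for the size of the bag. For $Y\subseteq E^+$, the *boundary* of $Y$ is the bag of $(Y,Y^c)$, and $f(Y)$ is its size.

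A variable in the bag of a three-part partition lies in at least two of the three boundaries. Hence

$$b(Y_1,Y_2,Y_3)\le\tfrac12\big(f(Y_1)+f(Y_2)+f(Y_3)\big).\tag{4.1}$$

For $\pi=(W_0,W_1,\dots,W_p)$, put $\pi^Y=(W_0\cup Y^c,\,W_1\cap Y,\dots,W_p\cap Y)$. Then

$$b(\pi^Y)+f(W_0-Y)\le b(\pi)+f(Y).\tag{4.2}$$

Indeed, a variable counted by neither term on the right occurs within one part of $\pi$ and on one side of $Y$, so it is not counted on the left. A variable counted twice on the left occurs in $W_0-Y$ and in some $W_i\cap Y$ with $i\ge1$, so it is counted twice on the right.

**Admissible Trees.** Call a problem *reduced* if each variable belongs to $h_e$ for at least two $e\in E^+$. For such a problem, consider a tree whose leaves are the elements of $E^+$ and whose inner nodes have degree at least three. Each inner node partitions $E^+$ into *branches*, and so has a bag. Each edge splits $E^+$ into two *sides*. An edge is *inner* if both its sides have at least two elements.

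We call the tree *admissible* if its degrees are at most $d$, its bags have at most $m$ variables, and the sides of its inner edges have $f\le k$.

An admissible tree gives a scheme. Root it at $0$, and at each inner node combine the results from below and marginalize to their joint boundary. The combination takes place within the bag, and its order does not matter, by A2. We call the value of this scheme the *value* of the tree.

*Proposition 4.2.* All admissible trees for a reduced problem have the same value.

*Proof.* We use induction on $|E^+|$. If $|E^+|\le K$, the assertion is a law in $\mathcal L(m,K)$. So assume $|E^+|>K$. We begin with two observations.

First, two admissible trees have the same value if they share the split of an inner edge. Cutting that edge, and putting a new leaf on each side whose domain is the boundary, gives two smaller reduced problems. Induction applies to both.

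Second, for any set $Z$ of at least two leaves of an admissible tree, some edge has at least $|Z|/d$ elements of $Z$ on each side. To find it, take a node none of whose branches contains more than half of $Z$, and take the branch that contains the most. We call such an edge *balanced for $Z$*.

Let $j\ge0$ be least such that some $X\subseteq E^+$ has $f(X)\le j$ and $|X|,|X^c|\ge d^{j+2}$. An edge balanced for $E^+$ shows that $j\le k$. Fix such an $X$, and put $N=d^{j+1}$. By the choice of $j$, every set $Z$ with $|Z|,|Z^c|\ge N$ has $f(Z)\ge f(X)$. So for $Y=X$ or $Y=X^c$, inequality (4.2) gives

$$b(\pi^Y)\le b(\pi)\quad\text{whenever }|W_0-Y|\ge N.\tag{4.3}$$

This includes two-part partitions: $f(W\cap Y)\le f(W)$ whenever $|W^c-Y|\ge N$.

To *restrict* a rooted tree to $Y$, delete its other leaves, delete the nodes left with no leaf below them, and suppress the nodes left with one child. Once the restricted tree is placed in a tree on $E^+$, a surviving node with partition $\pi$ has partition $\pi^Y$, where $W_0$ is the branch toward the root. Restriction does not increase degrees, and inner edges arise only from inner edges.

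We show that every admissible tree $T$ has the same value as one with the split $(X,X^c)$. By the first observation, this will finish the proof.

*Step 1. We may assume that some inner edge of $T$ has a side $W^*$ contained in $X$ or in $X^c$.* Choose a minimal side $W$ with $|W|\ge3$. Then $|W|\le2(d-1)$, so both $X$ and $X^c$ have at least $N$ elements outside $W$.

If $W$ meets both $X$ and $X^c$, replace the subtree on $W$ by its restrictions to $X$ and to $X^c$, joined at a new node. By (4.3), bags and boundaries in the restrictions do not grow. The three branches $W\cap X$, $W-X$ and $W^c$ at the new node each have $f\le k$. By (4.1), its bag has at most $\lfloor3k/2\rfloor\le m$ variables.

The new tree is admissible and shares the split $(W,W^c)$ with $T$. One of $W\cap X$ and $W-X$ has at least two elements, and it serves as $W^*$.

*Step 2.* For each $Y\in\{X,X^c\}$, choose an edge of $T$ balanced for $Y^c$. Each of its sides $W,W^c$ contains at least $N$ elements of $Y^c$, so it is an inner edge. Root $T$ at a new node on this edge, and restrict to $Y$. Join the roots of the two restricted trees by an edge.

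Again (4.3) shows that the old bags and boundaries do not grow. A new root node that survives has branches $W\cap Y$, $W^c\cap Y$ and $Y^c$, each with $f\le k$, so (4.1) applies to it. The resulting tree is therefore admissible, and it has the split $(X,X^c)$.

Suppose $W^*\subseteq Y$. The edge balanced for $Y^c$ has elements of $Y^c$ on both sides, so it lies outside the subtree on $W^*$, and that subtree survives intact. Thus the new tree shares an inner split with $T$ and has the same value. ∎

**Completing the Proof of Sufficiency.** Let $s$ and $t$ be schemes of width at most $k$ for one problem. Simplify the problem by repeating two operations: remove from a symbol a variable that occurs nowhere else and is not in $q$, and combine two symbols with the same domain. These operations take place within cliques of $G$. By Proposition 3.1, $s$ and $t$ are equal to schemes of width at most $k$ for the simplified problem.

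So assume that the problem is reduced and that its symbols have distinct domains. We may also assume $|E|>K$. It suffices to find an admissible tree whose bags are cliques of $G(s)$. Such a tree has the same value as $s$, by Proposition 3.1, and the same construction applies to $t$.

The combinations in $s$ form a tree with inner degrees three, whose bags are cliques of $G(s)$. Contract every inner edge with $f=k+1$. Both ends of such an edge have the same bag, and this is also the bag of the merged node.

Consider a merged node, with bag $\Omega$. At most two of its branches are leaves with domain $\Omega$, namely one symbol and possibly $0$. Each other branch has a boundary that omits some $x\in\Omega$. Group these branches according to the chosen $x$, and join each group by a binary tree. The new bags and boundaries for that group lie in $\Omega-\{x\}$.

The merged node now has degree at most $k+3$; suppress it if its degree is two. The resulting tree is admissible. By Proposition 4.2, $s$ and $t$ have the same value. ∎

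### 4.2. Necessity

Suppose $k+1\le m<\lfloor3k/2\rfloor$, and fix $K\ge3$. It suffices to treat even $k$. For odd $k$, take the example for $k-1$ and $m-1$, and put one more variable into the target and into every symbol. That variable then belongs to every domain of every scheme and can be ignored.

So let $k=2r$, where $r\ge2$ and $m<3r$.

**The Example.** Put $n=r((K+1)m+1)$. The graph $G$ has vertices $v_1,\dots,v_n$ and two further sets $P$ and $Q$ of $r$ vertices each. Its edges join

- $v_i$ to $v_j$ whenever $0<|i-j|\le r$;
- each vertex of $P$ to each of $v_1,\dots,v_r$;
- each vertex of $Q$ to each of $v_{n-r+1},\dots,v_n$;
- each vertex of $P$ to each vertex of $Q$.

Take one symbol for each edge, and let $q=\{v_1\}$. The vertices $v_i$ with $i$ in a given residue class modulo $r$ form a path, which we call a *rail*. The $r$ rails are disjoint and pairwise adjacent, and each is adjacent to every vertex of $P\cup Q$.

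In any triangulation, $P$ or $Q$ is a clique. If both are, contracting the rails gives a complete minor on $3r$ vertices. So in a triangulation with $\omega\le m$, exactly one of them is a clique. We call that one the *type* of the triangulation.

Both types occur with $\omega=2r+1$. To obtain type $Q$, use the cliques $\{x\}\cup Q\cup\{v_1,\dots,v_r\}$ for $x\in P$, and $Q\cup\{v_i,\dots,v_{i+r}\}$ for $1\le i\le n-r$. Type $P$ is symmetric. Hence there are schemes of width at most $k$ of both types. The next proposition shows that there is no derivation between them, which completes the proof of Theorem 4.1.

*Proposition 4.3.* Suppose schemes $s$ and $s'$ for this problem have no domain larger than $m$, and differ by one application of a law of size at most $K$. Then $G(s)$ and $G(s')$ have the same type.

*Proof.* Let $t_1,\dots,t_p$ be the subexpressions substituted for the symbols of the law, with domains $g_1,\dots,g_p$. Let $g_0$ be the domain of the subexpression that is replaced. Partition the edges of $G$ into the sets $E_i$ used in $t_i$ and the remaining set $E_0$. Let $V_i$ be the set of ends of edges in $E_i$.

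The piece of the scheme that uses $E_i$ is the same in $s$ and $s'$. Any domain outside that piece meets $V_i$ only within $g_i$, which is a clique in both graphs. Therefore

$$G(s)[V_i]=G(s')[V_i]\qquad(0\le i\le p).\tag{4.4}$$

The set $Z=g_0\cup\dots\cup g_p$ has at most $(K+1)m$ vertices, so it misses some run of $r$ consecutive vertices $v_j$. Let $C$ be the component of $G-Z$ containing this run. A vertex outside $Z$ has all its edges in a single $E_i$. Since $C$ is connected, all edges meeting $C$ lie in the same $E_i$. Thus $C\cup N(C)\subseteq V_i$ and $N(C)\subseteq V_i\cap Z\subseteq g_i$.

If $P\subseteq V_i$ or $Q\subseteq V_i$, then (4.4) shows that the types agree.

Otherwise $C$ contains none of the first $r$ and none of the last $r$ vertices $v_j$. Follow each rail from the run in both directions, to the first vertex outside $C$. This gives $2r$ distinct vertices of $N(C)$, and they form a clique of $G(s)$.

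By symmetry, suppose $G(s)$ has type $Q$. Extend each of the $2r$ vertices outward along its rail to the end. To the $r$ paths that end in $v_1,\dots,v_r$, add distinct vertices of $P$. We now have $2r$ disjoint connected sets, pairwise adjacent in $G(s)$, and each is adjacent to every vertex of the clique $Q$. This is a complete minor on $3r>m$ vertices, contrary to (C1). ∎

The special case $m=k+1$ is the counterpart for schemes of a question of Courcelle and Engelfriet [2012] about equations for graphs of bounded treewidth. Finite presentations were found for treewidth two by Cosme Llópez and Pous [2017], and for treewidth three by Doumane, Humeau and Pous [2024]. These are within the range $k\le3$ in which our threshold equals $k+1$. Width-bounded derivations for graph expressions are also studied by Kalampakas [2026].

Inequality (4.2) is of the kind used by Thomas [1990] and Bellenbaum and Diestel [2002] to improve tree decompositions. Size thresholds growing exponentially with the boundary are used by Geelen, Gerards, Robertson and Whittle [2003]. The count in (4.1) is the one by which Robertson and Seymour [1991] compare treewidth with branchwidth.

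## 5. Probability Identities

So far each symbol has occurred once in an expression. In this section, we consider arbitrary identities for potentials.

**Identities.** An *atom* $A(x_1,\dots,x_p)$ is a symbol of arity $p$ applied to distinct variables, which form its domain. Expressions are now built from atoms. A symbol may occur many times, and a variable removed in one place may be used again elsewhere.

An interpretation gives all variables a common finite frame $\mathcal W$ and gives each symbol of arity $p$ a strictly positive function on $\mathcal W^p$. Combination is multiplication and marginalization is summation. An identity between expressions with the same domain is *true for potentials* if it holds in every interpretation.

**Renaming.** We allow a variable that is removed from a subexpression to be renamed, within that subexpression, as a fresh variable. This changes neither the value nor the size of any domain. By renaming, every expression becomes a scheme, with its occurrences of atoms as the symbols of the problem.

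*Proposition 5.1.* Suppose $s=t$ is true for potentials. Then $s$ and $t$ can be renamed so that they are schemes for the same problem.

*Proof.* Rename each side as a scheme. Take $\mathcal W$ with at least as many elements as either side has variables, and fix a configuration of the common domain $q$ with distinct coordinates.

Each side is then a polynomial in the entries of the potentials, with one monomial for each assignment of values to the removed variables. The two polynomials agree on positive arguments, so they are equal.

Assign distinct values to all the variables of $s$. The resulting monomial must also come from an assignment for $t$. This gives a map from the variables of $t$ onto those of $s$, which fixes $q$ and matches the occurrences of atoms one to one. By symmetry, the two sides have equally many variables, so the map is a bijection. ∎

*Theorem 5.2.* Suppose $s$ and $t$ have the same domain and have widths at most $k$ and $l$, where $k,l\ge1$. Then $s=t$ is true for potentials if and only if it can be derived from A0–A3 and renaming at capacity $k+l$. No smaller capacity suffices for all such identities.

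*Proof.* The axioms and renaming hold for potentials. The converse follows from Proposition 5.1 and Theorem 3.3.

For the last assertion, use the example in Theorem 3.3, with a different symbol on each edge. The symbols identify the variables regardless of their names, so renaming does not change the triangulation associated with a scheme. ∎

*Corollary 5.3.* Let $k\ge1$ and $m\ge k+1$. Some finite set of identities true for potentials derives, with renaming and at capacity $m$, all true identities of width at most $k$ if and only if $m\ge\lfloor3k/2\rfloor$.

*Proof.* By Proposition 5.1, each true identity is, after renaming, an instance of a law whose size is the number of atom occurrences on one side. A finite set of identities therefore acts through laws of bounded size. Now apply Theorem 4.1, again with distinct symbols in the example of section 4.2. ∎

The argument for Proposition 5.1 goes back to Lovász [1967]. Completeness theorems based on this principle, with no bound on intermediate domains, were given for matrices by Kissinger [2014] and for sum-product expressions by Wang *et al.* [2020]. What we add is the exact bound.

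## 6. Belief-function Identities

We now interpret the symbols as belief functions on $\mathcal W^p$, combined by Dempster's rule [Shafer 1976]. We restrict attention to belief functions that give every configuration positive plausibility. This class is closed under both operations, and combination is always defined in it.

There is only one belief function on the empty set of variables, so we need one more axiom.

**Axiom A4** (*Normalization*): $F\otimes F'=F$ whenever $F'$ has empty domain.

**Open and Closed Atoms.** We call an atom of a scheme *open* if it has a variable connected to the target in the graph $G$. Otherwise we call it *closed*.

*Theorem 6.1.* Suppose $s$ and $t$ have the same domain and have widths at most $k$ and $l$, where $k,l\ge1$. Then $s=t$ holds for all these belief functions, on all finite frames, if and only if it can be derived from A0–A4 and renaming at capacity $k+l$. No smaller capacity suffices for all such identities. Corollary 5.3 also holds with these belief functions in place of potentials.

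*Proof.* Axioms A0–A3 hold for belief functions [Shenoy and Shafer 1988], and so do A4 and renaming.

Conversely, suppose $s=t$ holds. If the domain is empty, A2 and A4 give $s=s\otimes t=t$. So assume that it is not empty.

On positive Bayesian belief functions, the operations are those for potentials followed by normalization. Hence $s$ and $t$ are proportional in every interpretation by potentials, and

$$s\otimes t^{\downarrow\emptyset}=t\otimes s^{\downarrow\emptyset}$$

is true for potentials. By Proposition 5.1, the atoms on the two sides correspond under a renaming that fixes the target. This correspondence takes open atoms to open atoms. So the open atoms of $s$ and of $t$ form the same problem.

Delete from $G(s)$ the edges between different components of $G$. Proposition 3.1 then lets us rewrite $s$, without increasing its width, as a scheme in the open atoms combined with an expression of empty domain in the closed atoms, if there are any. Axiom A4 removes the second factor. Do the same for $t$, and apply Theorem 3.3.

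This also shows that each identity true for belief functions follows, without enlarging its domains, from A0–A4 and a law of no greater size. Sufficiency in Corollary 5.3 therefore carries over, by Theorem 4.1.

Finally, both of our counterexamples have connected graphs and non-empty targets. Delete the closed atoms and their variables from every line of a derivation between their schemes. Applications of A4 disappear. Applications of A0–A3 become applications of A0–A3 or disappear, and applications of other laws become applications of laws of no greater size. So both lower bounds carry over as well. ∎

In particular, normalized positive probability distributions and these belief functions satisfy exactly the same identities of combination and marginalization.
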